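# Lower Bounds for the Symbolic Case-Split Rule in Solving Word Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symbolic algorithm of Chen, Havlena, Lengál, and Turrini writes word equations on two tracks and refutes them by computing an *unsat-invariant*, a set closed under the Nielsen transformation. They suggest abstraction and learning as other ways to find such invariants. We prove two lower bounds for their rules and encoding that hold however the invariant is found. First, we give unsatisfiable quadratic equations of length $O(n)$ for which every nondeterministic automaton accepting an invariant has at least $n!$ states, although the whole proof graph has only $n^{O(1)}n!$ nodes. Second, we construct a fixed unsatisfiable cubic system, and also a single word equation, such that every recursively enumerable language is the image of each of its invariants under a finite transducer. Hence neither has a regular, context-free, or indexed invariant. In contrast, if the two sides of an equation are written consecutively, an indexed invariant always exists. No length constraints or regular constraints are used.

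## 1 Introduction

String solvers handle word equations by splitting into cases according to how the variables are aligned. Chen et al. (2023) proposed to perform these splits on many equations at once. They write the two sides of an equation on two tracks, represent a set of equations by a finite automaton, and implement the Nielsen transformation by transducers. Satisfiability then becomes a problem of *regular model checking* (RMC). A refutation is an *unsat-invariant*: a set that contains the input, is closed under the transformation, and avoids $\varepsilon=\varepsilon$.

Their algorithm computes the least invariant. It terminates on quadratic systems, where each variable occurs at most twice, but not in general. Larger invariants may have much simpler descriptions, and in their Section 5 the authors point to abstraction (Bouajjani et al., 2012) and learning (Neider and Jansen, 2013) as possible extensions. We ask how much such extensions can achieve.

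Consider the following system with constants $a,b$. It is cubic, that is, each variable occurs at most three times.
$$xa=ax\ \wedge\ y=x\ \wedge\ zbzw=yaby.$$
Processing the first two equations gives $zbzw=a^{k+1}ba^k$ for every $k$, and all these equations are unsatisfiable. An automaton that accepts them all also accepts, by pumping, a satisfiable equation $zbzw=a^{k+1}ba^{k'}$ with $k'>k$. So the system has no regular invariant. One might hope to repair this with counters or a stack, since RMC can be set up over other classes of languages closed under transducer images.

Our main result (Theorem 13) excludes all such repairs. There is a fixed unsatisfiable cubic system such that a class closed under transducer images contains one of its two-track invariants *if and only if it contains all recursively enumerable languages*. The same holds for a single word equation, with more occurrences of variables. This is so even though satisfiability of word equations is decidable.

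We proceed from the simpler case to the general one. In Section 3, we consider quadratic equations, where a finite invariant always exists. We show that the smallest automaton for an invariant can be as large as the explicit proof graph, up to a factor polynomial in the length of the equation. In Section 4, we prove the main result. Its key step is that two periodic words of a fixed shape, written one above the other, can present any Turing machine computation to a finite transducer. In Section 5, we show that the two tracks are essential to this effect.

## 2 Preliminaries

### 2.1 Words, automata, and transducers

We write $u\preceq w$ if $u$ is a prefix of $w$, and $u\sqsubseteq w$ if it is a suffix. The first symbol of $w$ is $w[1]$. A nonempty word is *primitive* if it is not a power of a shorter word. We use two standard facts. A word commutes with a primitive word $\pi$ iff it belongs to $\pi^*$. If $uw=wv$, then $u=w_1w_2$ and $v=w_2w_1$ for some $w_1,w_2$.

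The word $u\otimes v$ over pairs of symbols has $u$ on its upper track and $v$ on its lower track, with the shorter one padded on the right by $\square$.

Finite automata and transducers may be nondeterministic, and transducers need not preserve length. A *rational image* of a language is its image under a finite transducer. A rational image of a rational image is again a rational image. A *cone* is a class of languages closed under rational images (Berstel, 1979). The regular, context-free, and indexed languages form cones, and all these languages are decidable. We abbreviate "recursively enumerable" to r.e.

### 2.2 String constraints

Let $\Sigma$ be a finite alphabet of at least two constants and $\mathbb X$ a finite set of variables. A *word equation* $u=v$ has $u,v\in(\Sigma\cup\mathbb X)^*$. A *system* is an ordered conjunction of equations. A *model* is an assignment $\mathbb X\to\Sigma^*$ that satisfies all of them.

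**Proposition 1** (Büchi and Senger, 1988; Karhumäki et al., 2000). *Over an alphabet of at least two letters, every existentially quantified Boolean combination of word equations, possibly with free variables, is equivalent to an existentially quantified single word equation.*

### 2.3 Nielsen transformation

To *trim* a system is to delete the longest common prefix of the two sides of each equation. A system is *trivial* if all its equations are $\varepsilon=\varepsilon$.

We use the rules of Chen et al. (2023). A *step* on a trimmed system looks at its first equation other than $\varepsilon=\varepsilon$. If one side begins with a variable $x$, the step may choose the substitution $x\mapsto\varepsilon$. If, moreover, the other side begins with a symbol $\alpha$, it may instead choose $x\mapsto\alpha x$. The substitution is applied to the whole system, which is then trimmed. The *proof graph* of $\Phi$ consists of the systems reachable from $\Phi$.

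A trimmed system is satisfiable iff it reaches a trivial system. We recall the standard argument. A model of the result of a step gives a model of its source. Conversely, take a model $I$ and the first nontrivial equation. Either a leading variable is empty, or the nonempty value of one leading symbol is a prefix of the value of the opposite leading variable. The corresponding step yields a system with a model for which the sum of $1+|I(x)|$ over the occurring variables is smaller.

### 2.4 Unsat-invariants and their encoding

An *unsat-invariant* for a trimmed system $\Phi$ is a set of trimmed systems that contains $\Phi$, is closed under steps, and contains no trivial system (Chen et al., 2023, Section 3.2).

An *encoding* of $u=v$ is $u\otimes v$ followed by any number of columns $\binom{\square}{\square}$. An encoding of a system joins encodings of its equations by the delimiter $\binom{\#}{\#}$. We call $J$ an *invariant language* for $\Phi$ if the trimmed systems that have an encoding in $J$ form an unsat-invariant for $\Phi$. Our lower bounds use only the following consequence of Section 2.3.

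**Lemma 2.** *An invariant language for $\Phi$ contains an encoding of every system reachable from $\Phi$, and no encoding of a satisfiable trimmed system.*

## 3 Refuting Quadratic Equations using RMC

Steps keep a quadratic equation quadratic and never lengthen it. An unsatisfiable quadratic equation of length $\ell$ therefore has an invariant language accepted with $2^{O(\ell\log\ell)}$ states, obtained by listing the proof graph. In this section, we show that listing the graph can be almost optimal.

Let $\Sigma=\{a,b\}$, $\mu=aabb$, and $\nu=abab$. For $n\ge1$, let $Z=r\,s\,z_1\cdots z_n$ be a word of distinct variables, and define
$$E_n:\qquad x\,\mu\,Z\,y\;=\;y\,\nu\,Z\,x.$$

**Lemma 3.** *$E_n$ is unsatisfiable.*

*Proof.* Multiplying $E_n$ on the left by $Z$ gives $(Zx)\mu(Zy)=(Zy)\nu(Zx)$. So suppose that $X\mu Y=Y\nu X$ for some words $X,Y$, with $|X|+|Y|$ minimal. We claim that $\mu=w_1w_2w_3$ and $\nu=w_3w_2w_1$ for some $w_1,w_2,w_3$. The claim is symmetric in $\mu$ and $\nu$, so assume $|X|\ge|Y|$.

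If $|X|\ge|Y|+4$, then $X=Y\nu X'$ and $X'\mu Y=Y\nu X'$, contradicting minimality. Hence $X=Y\nu'$, where $\nu=\nu'w_1$. Cancelling gives $\mu Y=w_1Y\nu'$, so $\mu=w_1\mu'$ and $\mu'Y=Y\nu'$. Thus $\mu'=w_2w_3$ and $\nu'=w_3w_2$, which proves the claim.

If some $w_i$ is empty, then $abab$ is a cyclic shift of $aabb$, which is false. Otherwise $(w_1,w_2,w_3)$ is $(a,a,bb)$, $(a,ab,b)$, or $(aa,b,b)$. In each case $\nu$ would begin with $b$. ∎

### 3.1 Reachable equations

For words $A,B,C$ such that $ABC$ is a permutation of $Z$, define
$$E(A,B,C):\qquad A\,x\mu\,B\,C\,y\;=\;C\,y\nu\,B\,A\,x.$$
Then $E_n=E(\varepsilon,Z,\varepsilon)$. The Nielsen transformation treats $A$, $B$, and $C$ as three stacks.

**Lemma 4.** *Every equation $E(A,\varepsilon,C)$ is reachable from $E_n$.*

*Proof.* Let $f$ be the first variable of $Ax$. If $C=zC'$, the step $f\mapsto zf$ turns $E(A,B,C)$ into $E(A,Bz,C')$. If $C=\varepsilon$, the five steps $f\mapsto\alpha f$, with $\alpha$ running through $y\nu$, turn it into $E(A,\varepsilon,B)$. By repeating these moves we reach $E(A,B',C')$ for every factorization $B'C'=BC$. Symmetrically, we reach $E(A',B',C)$ whenever $B'A'=BA$.

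We can therefore move variables in both directions between the end of $B$ and the front of either $A$ or $C$. Suppose $A=C=\varepsilon$ and $B=B_1zz'B_2$. Move $B_2$ to $C$, then $z'$ to $A$, then $z$ to $C$. Now move back first $A$ and then $C$. This gives $B=B_1z'zB_2$. Hence we reach $E(\varepsilon,B,\varepsilon)$ for every permutation $B$ of $Z$. Finally, $E(\varepsilon,AC,\varepsilon)$ reaches $E(\varepsilon,A,C)$, and then $E(A,\varepsilon,C)$. ∎

### 3.2 Size of the automata

We use the fooling set method. The first half of one reachable equation, followed by the second half of another, turns out to be satisfiable.

**Lemma 5.** *Every finite automaton accepting an invariant language for $E_n$ has at least $n!$ states.*

*Proof.* Write each permutation $\pi$ of $z_1\cdots z_n$ as $\pi_1\pi_2$, with $|\pi_1|=\lceil n/2\rceil$. For permutations $\pi$ and $\rho$, consider the trimmed quadratic equation
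$$M(\pi,\rho):\qquad r\pi_1\;x\mu\;s\rho_2\;y\;=\;s\pi_2\;y\nu\;r\rho_1\;x.$$
The first $1+\lceil n/2\rceil$ columns of its encoding depend only on $\pi$, and the others only on $\rho$. By Lemma 4, $M(\pi,\pi)=E(r\pi_1,\varepsilon,s\pi_2)$ is reachable.

We show that $M(\pi,\rho)$ is satisfiable when $\pi\ne\rho$. In each case below, the variables not mentioned are assigned $\varepsilon$.

*Case 1: $\pi_1$ and $\rho_1$ contain different sets of variables.* Some variable $p$ lies in $\pi_1$ and $\rho_2$, and some $q$ lies in $\pi_2$ and $\rho_1$. Assign $p=ab$, $q=ba$, $s=a$, and $y=abba$. The two sides become
$$ab\cdot aabb\cdot a\cdot ab\cdot abba\qquad\text{and}\qquad a\cdot ba\cdot abba\cdot abab\cdot ba.$$
Both equal $abaabbaababba$.

*Case 2: the sets agree, but $\pi_1\ne\rho_1$.* Some $p$ precedes some $q$ in $\pi_1$ and follows it in $\rho_1$. Assign $r=q=a$ and $p=x=b$. The sides $rpqx\mu$ and $\nu rqpx$ both become $\nu\mu$.

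*Case 3: $\pi_1=\rho_1$.* Some $p$ precedes some $q$ in $\pi_2$ and follows it in $\rho_2$. Assign $s=p=a$ and $q=y=b$. The sides $\mu sqpy$ and $spqy\nu$ both become $\mu\nu$.

By Lemma 2, we can fix for each $\pi$ an accepting run on an encoding of $M(\pi,\pi)$. Suppose the runs for some $\pi\ne\rho$ are in the same state after $1+\lceil n/2\rceil$ columns. Then the automaton accepts an encoding of $M(\pi,\rho)$, contradicting Lemma 2. ∎

### 3.3 Size of the proof graph

**Lemma 6.** *The proof graph of $E_n$ has $O(n^{15}\,n!)$ nodes.*

*Proof.* In a reachable equation, each side has at most four constants, and each occurring variable occurs once on each side. Deleting the constants leaves two orderings $P,Q$ of one set of variables. Let $P(z)$ and $Q(z)$ be the successors of $z$ in them, where the successor of the last variable is an end marker. Call $z$ *tied* if

1. $P(z)=Q(z)$, or
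2. $P(z)=Q[1]$ and $Q(z)=P[1]$.

Condition 2 can hold only for the predecessor of $P[1]$ in $Q$. Initially only $x$ and $y$ are untied. We show that the number of untied variables never grows. Up to exchanging $P$ and $Q$, a step acts on them by a sequence of the following operations, where $f=P[1]$.

*Replacing $Q=\alpha Q_1fQ_2$ by $Q_1\alpha fQ_2$.* Nothing changes if $Q_1$ is empty. Otherwise let $\gamma$ and $\delta$ be its first and last variables. Note that $f$ is not a successor in $P$. Both before and after the operation, $\alpha$ is tied iff $P(\alpha)=\gamma$, and $\delta$ is tied iff $P(\delta)=\alpha$. No other variable is affected.

*Deleting $f$ from $P$ and $Q$.* Only the predecessor $\delta$ of $f$ in $Q$, if there is one, can become untied. So the number can grow only if $f$ and $\delta$ were both tied. In that case $P(f)=Q(f)$ and $P(\delta)=Q[1]$, so $\delta$ satisfies condition 2 after the deletion.

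Thus at most three variables have $P(z)\ne Q(z)$. Cutting $P$ after them gives at most four pieces, and $Q$ is a rearrangement of these pieces. With $k=n+4$, there are at most $3\,k!$ choices of $P$, then $O(k^3)$ choices of $Q$, and $O(k^8)$ ways to insert the constants. ∎

The three bounds are summarized by the following theorem.

**Theorem 7.** *The quadratic equation $E_n$, of length $2n+16$ over two constants, is unsatisfiable. Its proof graph has $O(n^{15}n!)$ nodes, and every finite automaton accepting an invariant language for it has at least $n!$ states. Hence the worst-case number of states of a smallest invariant, over unsatisfiable quadratic equations of length at most $\ell$, is $2^{\Theta(\ell\log\ell)}$.*

## 4 Refuting General Word Equations using RMC

In this section, $\Sigma=\{a,b,c,d\}$. We work with the languages
$$\begin{aligned}
U&=\{(ca^i(ba^i)^j)^k\mid i,j,k\ge0\},\\
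V&=\{(b^ha^gb^hc^f)^e\mid f,g,h\ge1,\ e\ge0\},\\
W&=\{u\otimes v\mid u\in U,\ v\in V,\ |u|=|v|>0\}.
\end{aligned}$$
We first show that every r.e. language is a rational image of $W$. We then construct constraints for which $W$ is a rational image of every invariant language.

### 4.1 Computing with two periodic words

The *delay language* $D$ consists of the words
$$(w_0\cdots w_{N-1})\otimes(\bot^m\,w_0\cdots w_{N-m-1}),\qquad 1\le m<N,\quad w_t\in\{0,1\}.$$
A delayed copy lets a finite automaton compare consecutive configurations of a machine. The next lemma adapts an argument of Endrullis et al. (2017).

**Lemma 8.** *Every r.e. language $K$ is a rational image of $D$.*

*Proof.* Take a one-tape Turing machine for $K$ whose initial state is not accepting. Then $w\in K$ iff there is an accepting computation $C_0\vdash\dots\vdash C_r$ on $w$, with $r\ge1$ and with all configurations padded by blanks to the same length. The words $C'\otimes C$ with $C\vdash C'$ and $|C|=|C'|$ form a regular language.

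Let $\langle C\rangle$ be $C$ followed by an end marker, written in a binary code of fixed block length. A transducer can accept exactly the words
$$\big(\langle C_0\rangle\otimes\bot^{|\langle C_0\rangle|}\big)\,\big(\langle C_1\rangle\otimes\langle C'_0\rangle\big)\cdots\big(\langle C_r\rangle\otimes\langle C'_{r-1}\rangle\big)$$
in which $C_0$ is initial, $C_r$ is accepting, and each $C'_{i-1}\vdash C_i$ is a move between configurations of equal length. It outputs the input word contained in $C_0$.

Such a word is in $D$ iff $\langle C'_0\rangle\cdots\langle C'_{r-1}\rangle$ is a prefix of $\langle C_0\rangle\cdots\langle C_r\rangle$. Because of the end markers, this holds iff $C'_i=C_i$ for all $i<r$. So the image of $D$ is $K$. ∎

A word of $W$ is described by seven integers, whereas $D$ contains arbitrary bit strings. We will obtain the bits by counting modulo 2 along a rotation of the circle.

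Write $\{\xi\}$ for the fractional part of $\xi$. For a word $w$ over $\{0,\dots,n-1\}$, let $\operatorname{par}(w)\in\mathbb F_2^n$ record the number of occurrences of each letter modulo 2.

**Lemma 9.** *Let $n\ge2$, let $\beta$ be irrational, and let $\omega=\omega_0\omega_1\cdots$ with $\omega_j=\lfloor n\{j\beta\}\rfloor$. Every vector of $\mathbb F_2^n$ with an even number of ones equals $\operatorname{par}(r)$ for some nonempty prefix $r$ of $\omega$.*

*Proof.* Let $\omega(\xi)$ be the infinite word with letters $\lfloor n\{\xi+j\beta\}\rfloor$ for $j\ge0$. A finite prefix of $\omega(\xi)$ does not change when $\xi$ is increased slightly. The positive multiples of $\beta$ are dense modulo 1, so every such prefix occurs in $\omega$ at a positive position.

For a finite prefix $s$ of $\omega$, put
$$H_s=\{\operatorname{par}(r)\mid r\ne\varepsilon,\ rs\preceq\omega\}.$$
These finite sets are nonempty, and they can only shrink as $s$ grows. Fix $s$ such that $H=H_s$ equals $H_{s'}$ for all longer prefixes $s'$.

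The set $H$ is closed under addition. Indeed, let $rs\preceq\omega$ with $r\ne\varepsilon$, and let $\gamma\in H=H_{rs}$. Then $\gamma=\operatorname{par}(r')$ for some $r'$ with $r'rs\preceq\omega$, so $\gamma+\operatorname{par}(r)\in H$. Hence $H$ is a subgroup. It follows that
$$\text{if } sws \text{ occurs in } \omega \text{ at a positive position, then } \operatorname{par}(sw)\in H,\tag{1}$$
since $rsws\preceq\omega$ with $r\neq\varepsilon$ puts both $\operatorname{par}(r)$ and $\operatorname{par}(rsw)$ in $H$.

Choose $\eta>0$ such that $\omega(\xi)$ begins with $s$ whenever $\{\xi\}<\eta$. Let $0<t<n$. By density, there are $i\ge|s|$ and $j\ge1$ with $\{t/n-i\beta\}<\eta$ and $\{t/n+j\beta\}<\eta$. Put $\xi=t/n-i\beta$. The prefix of $\omega(\xi)$ of length $i+j+|s|$ begins and ends with $s$, and it has the letter $t$ at position $i$, between these two copies of $s$.

The number $\xi+k\beta$ is a multiple of $1/n$ only for $k=i$. So decreasing $\xi$ slightly changes this prefix at position $i$ only, from $t$ to $t-1$. Applying (1) to both words shows that $H$ contains the sum of the unit vectors $e_{t-1}$ and $e_t$. These sums generate all vectors with an even number of ones. ∎

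**Lemma 10.** *$D$ is a rational image of $W$.*

*Proof.* Write a word of $W$ as $u\otimes v$, where
$$u=\big(ca^{p-1}(ba^{p-1})^{L-1}\big)^n,\qquad v=(b^ha^gb^hc^f)^e,\tag{2}$$
and put $q=2h+g+f$. Number the positions from 0.

A *mark* is a position at which $u$ has $b$ or $c$, that is, a multiple of $p$. For $0\le t<n$, *block* $t$ is the interval $[tLp,(t+1)Lp)$. The blocks begin exactly at the letters $c$ of $u$.

A position is *red* if its residue modulo $q$ lies in $[0,h)$, and *blue* if it lies in $[h+g,2h+g)$. The maximal runs of $b$ in $v$ are alternately red and blue. A transducer reading $u\otimes v$ can therefore compute the parity $r_t$ of the number of red marks in block $t$, and the parity $s_t$ of the number of blue marks.

Our transducer guesses a block $m\ge1$ and checks that its first position is the first position of a blue run. It outputs $\binom{r_t}{\bot}$ for each $t<m$ and $\binom{r_t}{s_t}$ for $m\le t<N$. Here $N$ is a guessed stopping point with $m<N\le n$, after which it reads the remaining input without output.

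*Every output is in $D$.* The check says that $mLp\equiv h+g\pmod q$. Translation by $mLp$ therefore maps the red marks of block $t-m$ bijectively onto the blue marks of block $t$. So $s_t=r_{t-m}$.

*Every word of $D$ is an output.* Let $w_0,\dots,w_{N-1}$ and $m$ be given. Put $n=N+1$, and choose $w_N$ so that $w_0+\dots+w_N$ is even. Fix an irrational $\beta\in(0,1)$. Lemma 9 gives $h\ge1$ with
$$\operatorname{par}(\omega_0\cdots\omega_{h-1})=(w_0,\dots,w_N).$$

Let $L>h$ be a power of $n$, let $q=nL$, and choose $p'\equiv1\pmod n$ with $|p'/q-\beta|\le1/L$. If $L$ is large enough, then
$$\lfloor n\{jp'/q\}\rfloor=\omega_j\qquad(0\le j<h),\tag{3}$$
because $j\beta$ is not a multiple of $1/n$ for $j>0$.

Since $q$ is a power of $n$, there is $p\ge1$ with $pp'\equiv1\pmod q$. Then $p\equiv1\pmod n$. Define $u$ and $v$ by (2), with
$$g=mL-h,\qquad f=(n-m)L-h,\qquad e=p.$$
We have $f,g\ge1$, $2h+g+f=q$, and $|u|=|v|=pq$, so $u\otimes v\in W$. Moreover, $mLp\equiv mL=h+g\pmod q$, so block $m$ passes the check.

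The marks are the numbers $ip$ with $0\le i<q$. For each $0\le j<h$, exactly one of them has residue $j$, namely the one with $i=jp'\bmod q$. By (3), it lies in block $\lfloor i/L\rfloor=\omega_j$. Hence $r_t=w_t$ for all $t$, and the transducer can output the required word. ∎

### 4.2 Forcing the words into an invariant

An invariant may contain unreachable systems, so it is not enough to make all pairs from $U\times V$ reachable. We must also make malformed pairs satisfiable, so that the invariant has to exclude them. Our constraint has one part for each task.

**The generator.** Let $G$ be the conjunction of the equations $z_i\pi_i=\pi_iz_i$ for $i=1,\dots,7$, where
$$\pi_1=a,\quad \pi_2=bz_1,\quad \pi_3=cz_1z_2,\quad \pi_4=b,\quad \pi_5=a,\quad \pi_6=c,\quad \pi_7=bz_4\,az_5\,bz_4\,cz_6.$$
The words $ba^i$, $ca^i(ba^i)^j$, and $b^ha^gb^hc^f$ with $f,g,h\ge1$ are primitive. Solving the equations in order shows that the models of $G$ are the assignments in which each $z_i$ is a power of the value of $\pi_i$. In particular, the values of $(z_3,z_7)$ range exactly over $U\times V$.

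**The test.** For free variables $x$ and $y$, define
$$\begin{aligned}
\mathit{pre}(\lambda,\pi,s)&\ \triangleq\ s\pi=\pi s\ \wedge\ \lambda s\preceq x\ \wedge\ \lambda s\pi\not\preceq x,\\
\mathit{suf}(\lambda,\pi,t)&\ \triangleq\ t\pi=\pi t\ \wedge\ t\lambda\sqsubseteq y\ \wedge\ \pi t\lambda\not\sqsubseteq y.
\end{aligned}$$
For primitive $\pi$, the first formula says that $s$ is the longest power of $\pi$ with $\lambda s\preceq x$. The second is its mirror image. The next two formulae read off the parameters of a periodic word and assert that the word deviates from them:
$$\begin{aligned}
\mathit{bad}_U(x)\triangleq\exists s_1,s_2,s_3\,\big(&\mathit{pre}(c,a,s_1)\wedge\mathit{pre}(cs_1,bs_1,s_2)\\
&\wedge\mathit{pre}(\varepsilon,cs_1s_2,s_3)\wedge s_3d\not\preceq xd\big),\\[1mm]
\mathit{bad}_V(y)\triangleq\exists t_1,\dots,t_4\,\big(&\mathit{suf}(\varepsilon,c,t_1)\wedge\mathit{suf}(t_1,b,t_2)\wedge\mathit{suf}(t_2t_1,a,t_3)\\
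&\wedge t_1\ne\varepsilon\wedge t_2\ne\varepsilon\wedge t_3\ne\varepsilon\\
&\wedge\mathit{suf}(\varepsilon,t_2t_3t_2t_1,t_4)\wedge dt_4\not\sqsubseteq dy\big).
\end{aligned}$$
Let $U_0=c\{a,b,c\}^*$ and $V_0=\{a,b,c\}^*ab^+c^+$. These regular languages contain all nonempty words of $U$ and $V$, respectively.

**Lemma 11.**

1. *If $x\in U_0\setminus U$, then $\mathit{bad}_U(x)$ holds. If $y\in V_0\setminus V$, then $\mathit{bad}_V(y)$ holds.*
2. *If $u\in U$, $v\in V$, and $udy=xdv$, then neither $\mathit{bad}_U(x)$ nor $\mathit{bad}_V(y)$ holds.*

*Proof.* (1) For $x\in U_0$, the longest powers $s_1,s_2,s_3$ exist, and $s_3\in U$. Since $x$ contains no $d$, the relation $s_3d\preceq xd$ would give $x=s_3\in U$. Likewise, for $y\in V_0$, the longest powers $t_1,t_2,t_3$ are nonempty and $t_4\in V$. The relation $dt_4\sqsubseteq dy$ would give $y=t_4\in V$.

(2) Since $u$ contains no $d$, the equation gives $ud\preceq xd$. So a word without $d$ is a prefix of $x$ iff it is a prefix of $u$. If $u=\varepsilon$, the first conjunct of $\mathit{bad}_U$ fails. Otherwise $u=(ca^i(ba^i)^j)^k$ with $k\ge1$. The first three conjuncts then force $s_1=a^i$, $s_2=(ba^i)^j$, and $s_3=u$, so the last one fails.

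Symmetrically, $dv\sqsubseteq dy$. If $v=\varepsilon$, then $t_1$ must be empty. Otherwise $v=(b^ha^gb^hc^f)^e$ with $e\ge1$. This forces $t_1=c^f$, $t_2=b^h$, $t_3=a^g$, and $t_4=v$, and again the last conjunct fails. ∎

The prefix relation is existentially definable, and so is its negation:
$$p\not\preceq w\iff\exists t,t',t''\Big(\bigvee_{\alpha\in\Sigma}p=w\alpha t\ \vee\bigvee_{\substack{\alpha,\alpha'\in\Sigma\\ \alpha\ne\alpha'}}(p=t\alpha t'\wedge w=t\alpha't'')\Big).$$
The same holds for suffixes. By Proposition 1, there is a trimmed equation $P=Q$, in $x$, $y$, and fresh variables, that is solvable for given $x,y$ iff $\mathit{bad}_U(x)\vee\mathit{bad}_V(y)$ holds. We put
$$\Phi:\qquad G\ \wedge\ z_3\,d\,y=x\,d\,z_7\ \wedge\ P=Q,$$
and call the middle equation the *display*. By Lemma 11(2), $\Phi$ is unsatisfiable.

### 4.3 A cubic system and a single equation

We now bring $\Phi$ into two restricted forms.

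**The cubic system $\Phi_{\mathrm{cub}}$.** The *home* of $z_i$ is the $i$-th equation of $G$. The home of every other variable is the display. If a variable $t$ occurs $r\ge1$ times in the equations of $\Phi$ after its home, replace these occurrences by fresh variables $t^{(1)},\dots,t^{(r)}$. Directly after its home, insert the *copy equations*
$$t^{(1)}=t\ \wedge\ t^{(2)}=t^{(1)}\ \wedge\dots\wedge\ t^{(r)}=t^{(r-1)}.$$
The resulting system $\Phi_{\mathrm{cub}}$ is cubic, trimmed, and unsatisfiable.

Let $\Theta$ be its part after the display. For words $u,v$ of constants, let $\Psi_{\mathrm{cub}}(u,v)$ be the system
$$\varepsilon=\varepsilon\ \wedge\dots\wedge\ \varepsilon=\varepsilon\ \wedge\ udy=xdv\ \wedge\ \Theta$$
with the same number of equations as $\Phi_{\mathrm{cub}}$.

**The single equation $\Phi_{\mathrm{eq}}$.** Every word $wawb$ is primitive. Indeed, if it were an even power, then $wa=wb$. If it were $t^{2j+1}$ with $j\ge1$, then $wa=t^jt_1$ and $wb=t_2t^j$, where $t=t_1t_2$ and $|t_1|=|t_2|$. Both $t_1$ and $t_2$ would be prefixes of $w$ and hence equal, although they end in different letters.

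Put $\hat P=PaPb$ and $\hat Q=QaQb$. Commuting primitive words are equal, so $\hat P\hat Q=\hat Q\hat P$ is equivalent to $P=Q$. Define
$$\Phi_{\mathrm{eq}}:\qquad z_1\pi_1\cdots z_7\pi_7\;\,z_3dy\;\,\hat P\hat Q\;=\;\pi_1z_1\cdots\pi_7z_7\;\,xdz_7\;\,\hat Q\hat P.$$
Under any assignment, $z_i\pi_i$ and $\pi_iz_i$ have the same length, as do $\hat P\hat Q$ and $\hat Q\hat P$. Hence $\Phi_{\mathrm{eq}}$ is equivalent to $\Phi$ and is unsatisfiable. Let $\Psi_{\mathrm{eq}}(u,v)$ be the equation $udy\,\hat P\hat Q=xdv\,\hat Q\hat P$.

**Lemma 12.** *For each $\star\in\{\mathrm{cub},\mathrm{eq}\}$, there is a transducer that maps every invariant language for $\Phi_\star$ onto $W$.*

*Proof.* We first show that $\Psi_\star(u,v)$ is reachable for all $u\in U$ and $v\in V$.

Suppose the first nontrivial equation is $z\pi\lambda=\pi z\lambda'$, where $\pi$ is a nonempty word of constants. Apply $z\mapsto\alpha z$ with $\alpha$ running through the letters of $\pi$. Each step rotates the copy of $\pi$ at the front of the right side by one letter. At the end, the equation has its former shape, and $z$ has been replaced by $\pi z$ in $\lambda$, in $\lambda'$, and in the later equations. Do this $k$ times and then apply $z\mapsto\varepsilon$. The effect is to remove $z\pi$ and $\pi z$ and to substitute $\pi^k$ for $z$ everywhere else. Similarly, if the first nontrivial equation is $t=w$ with $w\in\Sigma^*$, then $|w|+1$ steps make it trivial and substitute $w$ for $t$.

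Now take a model of $G$ with $z_3=u$ and $z_7=v$. Eliminate $z_1,\dots,z_7$ in order, giving them their values in this model. In $\Phi_{\mathrm{cub}}$, eliminate the copies of each variable directly after it. The term $\pi_i$ mentions only earlier variables, so it consists of constants when its turn comes. No further trimming occurs: every pending generator equation, copy equation, and the display has a side that begins with an untouched variable different from the opposite first symbol. We arrive at $\Psi_\star(u,v)$.

Next, let $(u,v)\in(U_0\times V_0)\setminus(U\times V)$. By Lemma 11(1), the assignment $x=u$, $y=v$ extends to a model of the trimmed system $\Psi_\star(u,v)$.

Let $J$ be an invariant language for $\Phi_\star$. For $(u,v)\in U_0\times V_0$, Lemma 2 now gives
$$J\text{ contains an encoding of }\Psi_\star(u,v)\iff(u,v)\in U\times V.\tag{4}$$

When $|u|=|v|$, the encodings of $\Psi_\star(u,v)$ form the set $R_1\,(udy\otimes xdv)\,R_2$, where $R_1$ and $R_2$ are regular languages independent of $u$ and $v$. A transducer can check that its input has this form with $u\in U_0$, $v\in V_0$, and $|u|=|v|$. By remembering two letters of the upper track, it can output $u\otimes v$. By (4), the image of $J$ is $W$. ∎

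Combining the lemmas gives our main result.

**Theorem 13.** *Let $\Phi_\star$ be the cubic system $\Phi_{\mathrm{cub}}$ or the single word equation $\Phi_{\mathrm{eq}}$. Then $\Phi_\star$ is unsatisfiable, and every r.e. language is a rational image of every invariant language for $\Phi_\star$. A cone contains an invariant language for $\Phi_\star$ if and only if it contains all r.e. languages. In particular, no invariant language for $\Phi_\star$ is regular, context-free, or indexed.*

*Proof.* Unsatisfiability was shown above. Composing the transducers of Lemmas 12, 10, and 8 proves the claim about rational images, and hence the "only if" direction.

For the converse, the unsatisfiable trimmed systems over $\Sigma\cup\mathbb X$ form an unsat-invariant. Their encodings form a decidable language by Makanin (1977), and so an r.e. one.

The last claim holds because the three cones named contain only decidable languages. ∎

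The steps used to reach $\Psi_{\mathrm{cub}}(u,v)$ only insert constants or erase variables, so the system stays cubic along these paths. The lower bound thus does not depend on a growing number of occurrences of variables.

## 5 The Role of the Encoding

Chen et al. (2023, Section 3.3) first consider writing the two sides of an equation consecutively. They discard this encoding because a transducer cannot perform trimming on it. We show that it admits simpler invariants.

We use the following consequence of Ciobanu et al. (2016, Corollary 5). For a word equation over a finite alphabet $\Gamma$ with variables $X_1,\dots,X_k$, the set of words $I(X_1)\#\cdots\#I(X_k)$, where $I$ ranges over its models, is an indexed language. Their statement allows an involution on the alphabet; the form used here follows by intersecting with $(\Gamma\cup\{\#\})^*$.

**Proposition 14.** *Every unsatisfiable trimmed system $\bigwedge_{i=1}^k L_i=R_i$ has an unsat-invariant $S$ such that the language*
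$$\Big\{u_1\#v_1\#\cdots\#u_k\#v_k\ \Big|\ \big(\textstyle\bigwedge_i u_i=v_i\big)\in S\Big\}$$
*is indexed.*

*Proof.* Put $\Gamma=\Sigma\cup\mathbb X$. Let $S$ consist of the trimmed systems $\bigwedge_iu_i=v_i$ for which there are a substitution $\sigma\colon\mathbb X\to\Gamma^*$ and words $p_i\in\Gamma^*$ with
$$\sigma(L_i)=p_iu_i\quad\text{and}\quad\sigma(R_i)=p_iv_i\qquad(1\le i\le k).\tag{5}$$
The set $S$ contains the input. It is closed under steps: compose $\sigma$ with the substitution of the step, apply that substitution to $p_i$, and append the trimmed prefix to $p_i$. It contains no trivial system, since erasing the variables from the images of $\sigma$ would then give a model of the input.

Now regard all symbols of $\Gamma$ as constants. Then (5) is a system of word equations in the unknowns $\sigma(x)$, $p_i$, $u_i$, and $v_i$. Convert it to one equation by Proposition 1 and apply the result quoted above. Keeping only the components $u_i,v_i$ and restricting to trimmed systems takes a rational image, so the resulting language is indexed. ∎

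**Discussion.** Table 1 summarizes the results. Two occurrences of each variable guarantee a finite invariant, while three already allow the worst possible behaviour in the two-track encoding. Aligning the sides makes trimming rational, but it also lets a transducer run the computation of Section 4.1.

| Input | Encoding | Best invariant in the worst case |
|---|---|---|
| Quadratic equation of length $\ell$ | two tracks | regular, with $2^{\Theta(\ell\log\ell)}$ states (Theorem 7) |
| Cubic system, or one general equation | two tracks | decidable, but has every r.e. language as a rational image (Theorem 13) |
| Any system | consecutive sides | an indexed one exists (Proposition 14) |

*Table 1: Unsat-invariants for unsatisfiable word equations.*

The lower bounds concern invariants for the steps of Section 2.3. They do not cover procedures that preprocess the input, select equations in another order, or add other proof rules. We leave open whether one can decide if a given system has a regular invariant language.

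## 6 Related Work

The framework and the notion of an unsat-invariant are due to Chen et al. (2023). We know of no earlier lower bounds on these invariants.

Day and Manea (2020) studied the Nielsen graphs of equations in which each variable occurs at most once on each side. They showed that these graphs have polynomial diameter but can have factorial size, as for $xZy=yZx$. Our $E_n$ adds constants to that equation, and Lemmas 4 and 6 are in the spirit of their analysis. Yonemoto (2026) extended the diameter bound to quadratic equations with one linear side. A large graph does not by itself imply a large invariant, since an automaton may share states and accept unreachable equations. Lemma 5 excludes both savings, using the standard fooling set method (Birget, 1992).

Hague et al. (2025) gave a constraint that cannot be refuted by Nielsen's rule together with propagation of, and case splits on, regular constraints. Their automata describe values of variables, whereas ours describe sets of equations. Gambhir (2026) proved that word equations with length constraints are undecidable, which rules out any complete system of effectively checkable refutations for that extension. Our examples lie in the decidable theory without lengths. Eisenhofer et al. (2026) extend the Nielsen transformation by powers and Parikh images, which takes it outside the scope of our bounds.

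Endrullis et al. (2017) proved it undecidable whether an automaton accepts some word written above a shifted copy of itself, and Lemma 8 is a form of their argument. There the word is arbitrary. Lemma 10 obtains the same power from the nested powers that a fixed word equation can generate. Counting visits of a rotation modulo 2 goes back to Veech (1969), and Lemma 9 is an elementary statement of that kind.
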